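# Exact Average-Linkage Clustering in Few Distributed Iterations: Nearly Tight Bounds for Noisy Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact average-linkage Agglomerative Hierarchical Clustering (AHC) is P-complete. Yet distributed algorithms that merge mutual nearest neighbors, such as MutualNN and PACk, finish deduplication workloads in few iterations. We prove a guarantee of this kind. Suppose that every pairwise distance among $n$ items carries independent Gaussian noise of standard deviation $\sigma$, and that the input is otherwise arbitrary. Let the largest output cluster have $s$ items, and let the threshold $\theta$ exceed the smallest distance by $\rho$. With high probability, these algorithms finish in $O(\log n+(\rho/\sigma)\,s^{1+o(1)}\log^{9/2}n)$ iterations. The bound is nearly tight for local algorithms: for $\sigma$ below a small multiple of $\theta/\sqrt{\log n}$, they need $\Omega(\min\{n/s,\ s\theta/(\sigma\sqrt{\log n})\})$ rounds. When the distances are i.i.d. Gaussian, no limit on cluster size is needed, and the whole dendrogram takes polylogarithmically many iterations.

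## 1 INTRODUCTION

AHC starts from singleton clusters and keeps merging the two closest clusters until all distances exceed a threshold. Under average-linkage, the distance between two clusters is the mean distance between their items. This is a standard way to group duplicate records. The number of records can be very large, while each group of duplicates is usually small.

In a distributed system every iteration shuffles data, so the number of iterations is a main cost. MutualNN [9], also known as RAC [15], merges all pairs of mutual nearest neighbors in each iteration. PACk, by Wang et al. [16], performs further merges inside partitions. Both return the exact result. On one real dataset with injected duplicates, they take 58 and 5 iterations respectively [16].

Existing theory does not explain such small counts. Wang et al. show that the count for MutualNN is the longest path length in a DAG of dependencies between merges. They also show that PACk needs at most half as many iterations, rounded up, on metric inputs with large enough partitions. But the path can have length $\Omega(n)$ [15], and the problem is P-complete [7]. They evaluate the path length only for separated "hub-spoke" groups, where it equals the number of duplicates per group, and leave interacting groups to experiments.

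In this paper we bound the path length for arbitrary inputs whose distances are subject to independent noise. We assume no triangle inequality, no degree bound and no separation between groups. Up to the ratio $\rho/\sigma$ and lower-order factors, the hub-spoke count turns out to hold for all such inputs.

Our contributions are as follows. (1) When all pairs are noisy, MutualNN and PACk take $O(\log n+(\rho/\sigma)s^{1+o(1)}\log^{9/2}n)$ iterations with high probability (Theorem 1). This is polylogarithmic whenever $s$ and $\rho/\sigma$ are. (2) For small $\sigma$, and as long as the bound is below $n/s$, no local algorithm can improve it by more than a factor $s^{o(1)}\operatorname{polylog}n$ (Theorem 2). (3) If only the listed pairs of a sparse graph are noisy, the others are at distance at least $2\theta$, and no distance is below $-\theta$, a similar bound holds with $s^2$ (Theorem 3). For noiseless nonnegative integer distances and an integer threshold, random tie-breaking gives $(\theta+1)s^{5+o(1)}\operatorname{polylog}n$ iterations (Corollary 1). (4) For i.i.d. Gaussian distances, the whole dendrogram takes $O(\log^{19/2}n)$ iterations with high probability (Theorem 4). To our knowledge, these are the first smoothed or average-case polylogarithmic iteration bounds for exact average-linkage.

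Section 2 gives the background. Section 3 reduces the problem to windows of merge heights. Section 4 proves the main upper and lower bounds, and Section 5 treats three further deduplication scenarios. Section 6 discusses related work, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Agglomerative Hierarchical Clustering

The input is a set of $n$ items with a real distance $d(e)$ for each unordered pair $e$. For disjoint sets $A,B$, let $A\times B$ be the set of pairs between them. For a set $R$ of pairs, $S(R)$ is the sum of their distances and $d(R)=S(R)/|R|$. We write $d(A,B)=d(A\times B)$.

Centralized AHC merges the two clusters minimizing $d(A,B)$ while this minimum is at most $\theta$. The minimum is the *height* of the merge. Since $d(A\cup A',B)$ is an average of $d(A,B)$ and $d(A',B)$, heights never decrease. Let $P_t$ be the partition after all merges of height at most $t$.

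Throughout, $n$ is larger than an absolute constant, $\ell=\lceil\log_2n\rceil$ and $z=4\sqrt\ell$. The standard normal density and distribution function are $\varphi$ and $\Phi$, so $\Phi(-z)\le e^{-8\ell}\le n^{-11}$. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.2 Distributed AHC

**Definition 1 (Eager Algorithm).** An iterative algorithm is *eager* if it performs only merges of centralized AHC, and each iteration merges at least all pairs that are mutual nearest neighbors, at distance at most $\theta$, when the iteration begins.

MutualNN and PACk are eager; see [9] and the proof of Theorem 2 in [16]. By Theorem 3 of [16], our upper bounds therefore also bound the longest path in the dependency DAG.

### 2.3 Noisy Distances

**Definition 2 (Noisy Input).** The input is *$\sigma$-noisy* if $d(e)=G_e(Z_e)$, where the $Z_e$ are independent standard normal variables and $G_e(y)-G_e(x)\ge\sigma(y-x)$ for all $y\ge x$.

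The main example is $d(e)=\mu(e)+\sigma Z_e$ for an arbitrary $\mu$. Larger variances that differ between pairs also qualify, as does Laplace noise of scale $2\sigma$. Each $d(e)$ has a density bounded by $1/\sigma$, so ties have probability zero and we ignore them. "Exact" always refers to the noisy distances.

Let $d_{\min}$ be the smallest distance and $\rho=\max\{\theta-d_{\min},0\}$. In the main example with $\mu\ge0$ and $\theta\ge 0$, we have $\rho\le\theta+\sigma z$ with high probability.

## 3 PARTITIONING BY WINDOWS OF HEIGHTS

### 3.1 Intuition

We cut the range of heights into windows of length $\eta$. If the clusters that can interact during a window form small connected components, the window takes few iterations. The noise in a distance between two clusters of size $s$ has order $\sigma/s$, so we aim for $\eta$ close to $\sigma/s$.

There are two obstacles. First, a cluster may have thousands of neighbors that come within reach at the same time. Second, the clusters are themselves chosen by the noise. Each time two clusters fail to merge, their distance is conditioned to be large. After many nested conditionings, it might be concentrated in an interval much shorter than $\sigma/s$.

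We overcome both by giving each conditioning a cost. A martingale shows that an item pays little more than the number of merges it takes part in. Items near the top of a cluster's dendrogram thus pay little. An entropy inequality then shows that the distances between such items keep almost all of their noise.

### 3.2 Overview

For $t<t'\le\theta$, the *window graph* $\Gamma(t,t')$ has vertex set $P_t$ and joins $A,B$ when $d(A,B)\le t'$.

**Algorithm 1: Window Partitioning**

1. Start from singletons, with $t=\theta-m\eta$ for the least integer $m\ge1$ that gives $t<d_{\min}$.
2. Make each component of $\Gamma(t,t+\eta)$ a partition.
3. Run centralized AHC with threshold $t+\eta$ inside each partition.
4. Increase $t$ by $\eta$, and return to Step 2 if $t<\theta$.

The next lemma shows that Algorithm 1 is exact and that every eager algorithm keeps pace with it.

**Lemma 1.** *Every merge with height in $(t,t']$ lies within a component of $\Gamma(t,t')$. Suppose that all components have at most $k$ vertices, and that an eager algorithm has performed all merges of height at most $t$. After $k$ more iterations it has performed all merges of height at most $t'$.*

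*Proof.* By averaging, unions of clusters from different components are at distance more than $t'$. The first claim follows by induction on the merges.

Consider a component with an unperformed merge of height at most $t'$. Let $(A,B)$ be the lowest one, with height $h$. Both $A$ and $B$ are current clusters of the eager algorithm. Let $X$ be any other current cluster, and let $P$ be the partition of centralized AHC just before it merges $A$ and $B$.

If $X$ is a union of clusters of $P$, then $d(A,X)>h$ and $d(B,X)>h$ by averaging. Otherwise $X$ is a proper subset of a cluster of $P$. The merge that consumes $X$ is then lower than $h$ and unperformed, so it lies in another component. Hence $d(A,X)$ and $d(B,X)$ exceed $t'\ge h$.

Thus $A$ and $B$ are mutual nearest neighbors and are merged in the next iteration. Each component contains fewer than $k$ merges of the window. □

## 4 ANALYSIS OF THE NUMBER OF ITERATIONS

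**Theorem 1.** *Let the input be $\sigma$-noisy, let $\theta$ be finite, and let $s$ be the size of the largest output cluster. With probability at least $1-n^{-4}$, every eager algorithm finishes within*

$$O\!\left(\log n+\frac{\rho}{\sigma}\cdot s\,e^{O(\sqrt{\log s})}\cdot\log^{9/2}n\right)$$

*iterations.*

Section 4.1 describes what the earlier merges reveal about the distances. Section 4.2 finds items about which little is revealed. Section 4.3 bounds the probability of one edge of the window graph, and Section 4.4 combines these steps.

### 4.1 Blocks, Cuts and Costs

Fix a finite $t\le\theta$. The *history* $H_t$ is the list of merges of height at most $t$, together with their heights.

**Definition 3 (Block and Cut).** A *block* is a set $R=A\times B$ whose *sides* $A$ and $B$ are clusters at the same moment of the history. Let $\tau(R)$ be the height of the first merge that consumes a side, or $t$ if there is none. The *cut* of $R$ is the inequality $d(R)>\tau(R)$.

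If $R$ is not a single pair, let $A=A_1\cup A_2$ be the side that was formed later. We call $A_1\times B$ and $A_2\times B$ the *children* of $R$. The blocks inside $R$ thus form a binary tree whose leaves are single pairs.

**Example 1.** Suppose that items 1 and 2 merge at height 0.1, and that item 3 is still alone at $t=0.3$. The block $\{1,2\}\times\{3\}$ has the cut $d(1,3)+d(2,3)>0.6$. Its children have the cuts $d(1,3)>0.1$ and $d(2,3)>0.1$.

Now hold the history fixed, and let $Q$ be the law of a fresh copy of the input. Let $K(R)$ be the event that the cuts of all blocks inside $R$ hold. Let $K^-(R)$ be the same event without the cut of $R$ itself. Both events are increasing in the distances.

**Definition 4 (Cost).** The *cost* of a block is $I(R)=-\ln Q(K(R)\mid K^-(R))$.

Disjoint blocks are independent under $Q$, so

$$Q(K(R))=\exp\Big(-\sum_{R'\subseteq R}I(R')\Big).\tag{1}$$

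**Lemma 2.** *Given $H_t$, the distances on the blocks $A\times B$, for distinct $A,B\in P_t$, are independent across blocks and have laws $Q(\,\cdot\mid K(A\times B))$. The same holds given the first $k$ merges, with $t$ the height of the $k$-th.*

*Proof.* Fix a partition $P$. Run AHC separately in each part up to height $t$, and interleave the merges by height. The resulting history $H$ depends only on distances within parts.

The global run ends with $P_t=P$ exactly when two conditions hold. Each part must become one cluster in $H$, and no pair of clusters from different parts may preempt a merge of $H$ or be within distance $t$ at the end. In that case $H_t=H$. The second condition says precisely that all cuts of $H$ between different parts hold.

The distances between parts are independent of $H$, and different pairs of parts use disjoint distances. This proves the first statement. For the second, take $P$ with $n-k$ parts and run each part to completion. □

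**Lemma 3 (Budget).** *Fix a function $\gamma$ that assigns a number in $[0,1]$ to every possible block. With probability at least $1-e^{-8\ell}$, the blocks of $H_t$ satisfy*

$$\sum_R\gamma(R)I(R)\le 2\sum_{R\text{ merged}}\gamma(R)+16\ell,$$

*where a block is merged if its two sides merge with each other in $H_t$.*

*Proof.* Let $\Lambda_R(y)=-\ln Q(d(R)>y\mid K^-(R))$. This function is continuous for $y\le t$. It vanishes at the height where $R$ appears, and $\Lambda_R(\tau(R))=I(R)$.

Condition on the first $k$ merges, the last at height $h\le t$ (with $h=-\infty$ for $k=0$). For each current block put $\Delta_R(y)=\Lambda_R(y)-\Lambda_R(h)$. By Lemma 2, the values $d(R)$ are independent and $\Pr[d(R)>y]=e^{-\Delta_R(y)}$ for $y\ge h$.

Define a multiplier for this step. If the next merge is $R^*$, at height $y\le t$, the multiplier is

$$\big(1-\gamma(R^*)/2\big)\exp\Big(\tfrac12\sum_R\gamma(R)\Delta_R(y)\Big).$$

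If there is no further merge by height $t$, it is $\exp(\frac12\sum_R\gamma(R)\Delta_R(t))$. With $F=\sum_R(1-\gamma(R)/2)\Delta_R$, its conditional expectation is

$$\int_h^te^{-F}\,dF+e^{-F(t)}=1.$$

The product of all multipliers therefore has mean 1. It equals

$$\prod_{R\text{ merged}}\big(1-\gamma(R)/2\big)\cdot\exp\Big(\tfrac12\sum_R\gamma(R)I(R)\Big).$$

Apply Markov's inequality and $1-\gamma/2\ge e^{-\gamma}$. □

Write $p(A,B)=\Pr[d(A,B)\le t'\mid H_t]$ for the probability of an edge of $\Gamma(t,t')$.

**Lemma 4.** *Condition on a history in which $\sum_Bp(A,B)\le1/2$ for every $A\in P_t$. With probability at least $1-n^{-7}$, every component of $\Gamma(t,t')$ has at most $30\ell$ vertices.*

*Proof.* The edges are independent by Lemma 2. Explore a component one vertex at a time. The number $\xi$ of new vertices found in a step satisfies $\mathbb E\,2^\xi\le e^{1/2}$, given the earlier steps. A component with more than $k$ vertices needs at least $k$ new vertices in the first $k$ steps. This has probability at most $(e^{1/2}/2)^k$, which is at most $n^{-8}$ for $k=30\ell$. Take a union bound over the starting vertex. □

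### 4.2 Shallow Items

The *partners* of an item $u$ are the clusters with which the cluster containing $u$ has merged. They are disjoint.

**Lemma 5.** *Let $A\in P_t$ and let $1\le b\le|A|$ be an integer. There is a set $Y(A,b)$ of $b$ items of $A$, determined by the history, such that every $u\in Y(A,b)$ satisfies*

$$\sum_{X\text{ partner of }u}\min\{|X|,b/\ell\}\le4b.$$

*Proof.* Walk down the dendrogram of $A$, keeping a set $U$ that is initially empty. At a leaf, add it to $U$ and stop. At any other node, look at the smaller child. If it has at least $b$ items, move to it. Otherwise add its items to $U$; then stop if $|U|\ge b$, and move to the larger child if not.

The current node and $U$ together always hold at least $b$ items, so at the end $b\le|U|<2b$. The walk moves to a smaller child at most $\ell$ times.

Let $u\in U$. Each partner of $u$ is a subset of $U$, or a larger child skipped in such a move, or the sibling of the node with which $u$ entered $U$. The sum is thus at most $2b+(\ell+1)b/\ell\le4b$. Take any $b$ items of $U$. □

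### 4.3 Noise That Survives the Cuts

Fix a history and two clusters $A,B\in P_t$ of size at most $s$. Fix sets $Y_A\subseteq A$ and $Y_B\subseteq B$ of $b$ items each. For a block $R\subseteq A\times B$, define its *weight* and *load* by

$$w(R)=|R\cap(Y_A\times Y_B)|,\qquad L(R)=\sum_{R'\subseteq R}w(R')I(R').$$

Put $\lambda=\sqrt{1+\log_2s}$, $\delta=1/\lambda$ and $r=1+\delta$. The *Rényi entropy power* of a variable $X$ with density $f$ is $N(X)=(\int f^r)^{-2/\delta}$. We use three facts.

- **(a)** For independent variables with densities, $N(\sum X_i)\ge e^{-1}r^{1/\delta}\sum N(X_i)$. This is Theorem I.1 of Bobkov and Chistyakov [4]. The constant is at least $e^{-\delta/2}$.
- **(b)** Conditioning on an event of probability $e^{-I}$ multiplies a density by at most $e^I$. So it multiplies $N$ by at least $e^{-2rI/\delta}\ge e^{-4I/\delta}$.
- **(c)** $N(d(e))\ge\sigma^2$, because the density is at most $1/\sigma$.

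**Lemma 6.** *Let $T\subseteq A\times B$ be a block of weight $w\ge1$. Under $Q(\,\cdot\mid K(T))$,*

$$N(S(T))\ge\sigma^2w\exp\big(-\lambda(1+8L(T)/w)\big).$$

*Proof.* Let $j=\lfloor\log_2w\rfloor$. We prove by induction on $j$ that

$$N(S(T))\ge\sigma^2w\exp\Big(-\frac{\delta(j+1)}2-\frac{8L(T)}{\delta w}\Big).\tag{2}$$

This suffices because $j+1\le2\lambda^2$.

The blocks inside $T$ of weight at least $2^j$ form a downward path from $T$. Let $I^*$ be their total cost and $L^*$ their contribution to $L(T)$. Each has weight more than $w/2$, so $I^*\le2L^*/w$.

Let $T_1,T_2,\dots$ be the maximal blocks off the path. Given all the events $K(T_i)$, the sums $S(T_i)$ are independent, and by (1) the event $K(T)$ has probability $e^{-I^*}$.

If $j=0$, the path ends in a single pair $e$, and $S(T)=d(e)+\sum S(T_i)$. Facts (a)–(c) give (2).

If $j\ge1$, the $T_i$ partition $T$, and their weights $w_i$ are less than $2^j$. Facts (a) and (b) and the induction hypothesis give

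$$N(S(T))\ge e^{-8L^*/(\delta w)}\,e^{-\delta/2}\sum_{i:\,w_i\ge1}\sigma^2w_i\exp\Big(-\frac{\delta j}2-\frac{8L(T_i)}{\delta w_i}\Big).$$

Jensen's inequality with weights $w_i/w$ yields (2), since $L^*+\sum L(T_i)=L(T)$. □

We also need to know that a small shift of a Gaussian vector has little effect on an event of low cost.

**Lemma 7.** *Let $Z$ be a standard Gaussian vector, let $\Pr[Z\in E]=e^{-J}>0$, and let $\|v\|_2\le\varepsilon\le\ell^{-1/2}$. Then*

$$1-\frac{\Pr[Z-v\in E]}{\Pr[Z\in E]}\le C\varepsilon\sqrt\ell\,J+n^{-6}.$$

*Proof.* Write $e^{-J}=\Phi(a)$. By the Neyman–Pearson lemma, half-spaces are extremal, so $\Pr[Z-v\in E]\ge\Phi(a-\varepsilon)$. We use $\varphi(x)/\Phi(x)\le1+|x|$ to bound $1-\Phi(a-\varepsilon)/\Phi(a)$ in three cases.

- If $a\le1$, it is at most $\ln\Phi(a)-\ln\Phi(a-\varepsilon)\le\varepsilon(2+|a|)\le C\varepsilon J$.
- If $1<a\le z$, it is at most $2\varepsilon e^{a\varepsilon}\varphi(a)\le C\varepsilon z\,\Phi(-a)\le C\varepsilon zJ$.
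- If $a>z$, it is at most $\Phi(1-z)\le n^{-6}$. □

Put $c=b/\ell$. Call a block *heavy* if $w(R)>c^2$, and *light* otherwise. Let $J(A,B)$ be the total cost of the heavy blocks inside $A\times B$. The next lemma shows that only these blocks affect the probability of an edge.

**Lemma 8.** *There is an absolute constant $C_0$ such that the following holds with $\kappa=e^{-C_0\lambda}$. Suppose that*

$$\sum_{R\subseteq A\times B}I(R)\min\{w(R),c^2\}\le48b^2.\tag{3}$$

*Then for $0<\varepsilon\le\ell^{-1/2}$,*

$$Q\big(S(A\times B)\le t|A||B|+\varepsilon\kappa\sigma b\ \big|\ K(A\times B)\big)\le C\varepsilon\sqrt\ell\,J(A,B)+2n^{-6}.$$

*Proof.* By (3), $J=J(A,B)\le48\ell^2$. The maximal light blocks $T_i$ and the heavy single pairs partition $A\times B$. Condition on all the events $K(T_i)$. The sums $S_i=S(T_i)$ and the distances of the heavy single pairs are then independent.

Write $S_i=F_i^{-1}(\Phi(Z_i))$, where $F_i$ is its distribution function, and write $d(e)=G_e(Z_e)$ for the heavy single pairs. The coordinates form a standard Gaussian vector $Z$. The cuts of the heavy blocks form an increasing event $\{Z\in E\}$. It has probability $e^{-J}$ by (1), and it implies $S(A\times B)>t|A||B|$.

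We will find $v\ge0$ with $\|v\|_2\le\varepsilon$ such that replacing $Z$ by $Z-v$ lowers $S(A\times B)$ by at least $\varepsilon\kappa\sigma b$, outside an exceptional event of probability at most $e^{-49\ell^2}$.

This proves the lemma. Outside the exceptional event, the inequality in the statement forces $Z-v\notin E$. Also, $Z-v\in E$ implies $Z\in E$. So the conditional probability is at most

$$1-\frac{\Pr[Z-v\in E]}{\Pr[Z\in E]}+e^{J-49\ell^2},$$

and Lemma 7 applies.

*Case $c<1$.* The heavy single pairs are the $b^2$ pairs of $Y_A\times Y_B$. Put $v_e=\varepsilon/b$ on each of them, and zero elsewhere. The sum always drops by at least $\varepsilon\sigma b$.

*Case $c\ge1$.* No single pair is heavy, so the weights $w_i=w(T_i)$ add up to $b^2$. By (3), $\sum L(T_i)\le48b^2$. Call $i$ *good* if $w_i\ge1$ and $L(T_i)\le96w_i$. The good indices have total weight at least $b^2/2$. By Lemma 6 they satisfy $N(S_i)\ge\sigma^2w_ie^{-770\lambda}$.

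Put $v_i=\varepsilon\sqrt{w_i}/b$ for good $i$, and zero elsewhere. A good index *fails* if the shift lowers $S_i$ by less than $x_i=4\varepsilon\kappa\sigma w_i/b$.

Fix a constant $q>0$ with $(4eq)^{1/4}\le e^{-49}$, and choose $y$ with $2\Phi(-y)=q/2$. We show that each good index fails with probability at most $q$.

Let $f$ be the density of $S_i$, and let $\bar f(x)=(F_i(x)-F_i(x-x_i))/x_i$ be its moving average. If $i$ fails and $|Z_i|\le y$, then

$$x_i\bar f(S_i)\ge\Phi(Z_i)-\Phi(Z_i-v_i)\ge v_i\varphi(y+1).$$

That is, $\bar f(S_i)\ge\varphi(y+1)/(4\kappa\sigma\sqrt{w_i})$. Averaging does not increase the $L^r$ norm, so Hölder's inequality gives

$$\mathbb E\,\bar f(S_i)^\delta=\int f\bar f^{\,\delta}\le\int f^r=N(S_i)^{-\delta/2}.$$

By Markov's inequality, the probability that $i$ fails and $|Z_i|\le y$ is at most $\big(4\kappa e^{385\lambda}/\varphi(y+1)\big)^{1/\lambda}$. Since $\lambda\ge1$, this is at most $q/2$ when $C_0$ is large enough.

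The failures are independent. The scaled weights $w_i/c^2$ lie in $[0,1]$ and add up to $\ell^2$. By the Chernoff bound, the failed weight reaches $b^2/4$ with probability at most $(4eq)^{\ell^2/4}\le e^{-49\ell^2}$. Otherwise, good indices of total weight at least $b^2/4$ do not fail, and the sum drops by at least $\varepsilon\kappa\sigma b$. □

### 4.4 Number of Iterations of Eager Algorithms

**Lemma 9.** *Fix $t$ and $s$, and let $\eta_s=\sigma e^{-C_1\lambda}/(s\ell^{7/2})$ for a large absolute constant $C_1$. Fix $t'\le t+\eta_s$. With probability at least $1-n^{-6}$, if all clusters of $P_t$ have size at most $s$, then all components of $\Gamma(t,t')$ have at most $30\ell$ vertices.*

*Proof.* For each item $u$ and each power of two $b\le n$, put $c=b/\ell$ and apply Lemma 3. Take $\gamma(A'\times B')=\min\{|B'|,c\}/c$ when $u\in A'$, and $\gamma=0$ when neither side contains $u$. All these bounds hold together with probability at least $1-n^{-9}$. Fix a history in which they hold and all clusters have size at most $s$.

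Let $A\in P_t$ and $b\le|A|$. By Lemma 5, every $u\in Y(A,b)$ satisfies

$$\sum_{A'\times B':\,u\in A'}I(A'\times B')\min\{|B'|,c\}\le2\cdot4b+16\ell c=24b.$$

Sum over these $u$. Writing $\alpha=|A'\cap Y(A,b)|$, we obtain

$$\sum_{B\ne A}\ \sum_{A'\times B'\subseteq A\times B}I(A'\times B')\,\alpha\min\{|B'|,c\}\le24b^2,\tag{4}$$

where $A'$ denotes the side inside $A$.

For a pair $A,B$, let $b$ be the largest power of two not exceeding $\min\{|A|,|B|\}$. Take $Y_A=Y(A,b)$ and $Y_B=Y(B,b)$. With $\beta=|B'\cap Y_B|$, a block has weight $\alpha\beta$. We draw two conclusions from (4).

First, $\min\{\alpha\beta,c^2\}\le\alpha\min\{\beta,c\}+\beta\min\{\alpha,c\}$. So (4), applied to $A$ and to $B$, gives (3).

Second, a heavy block has $\alpha\min\{\beta,c\}\ge\alpha\beta c/b>c^3/b$. Summing over the clusters $B$ that share one value of $b$, we get $\sum_BJ(A,B)\le24b^3/c^3=24\ell^3$. There are at most $\lambda^2$ values of $b$.

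Now set $\varepsilon=1/(C_2\lambda^2\ell^{7/2})$. We have $|A||B|\le2bs$, so $\eta_s|A||B|\le\varepsilon\kappa\sigma b$ once $C_1$ is large enough in terms of $C_0$ and $C_2$. Lemmas 2 and 8 give

$$\sum_Bp(A,B)\le C\varepsilon\sqrt\ell\cdot24\ell^3\lambda^2+2n^{-5}\le\tfrac12$$

for a large enough constant $C_2$. Apply Lemma 4. □

*Proof of Theorem 1.* Apply Lemma 9 to every $s\le n$ and every window $(\theta-i\eta_s,\ \theta-(i-1)\eta_s]$ with $1\le i\le n$. All conclusions hold with probability at least $1-n^{-4}$.

Now let $s$ be the size of the largest output cluster, and let $m=\lfloor\rho/\eta_s\rfloor+1$. No merge has height at most $\theta-m\eta_s$. If $m\le n$, Lemma 1 bounds the number of iterations by $30\ell m$. If $m>n$, the same bound holds because every iteration performs a merge. □

### 4.5 A Lower Bound for Local Algorithms

In a *local* algorithm [12], each item is a processor that knows its distances to all other items. In each round it exchanges messages of any size with the items within distance $\theta$. At the end it must report its own cluster.

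**Theorem 2.** *Let $s=2k$ be even, let $0<\sigma\le\theta/(8z)$, and suppose that*

$$m=\left\lfloor\min\Big\{\frac nk-1,\ \frac{k\theta}{16\sigma z}\Big\}\right\rfloor\ge2.$$

*There are two inputs of the form $\mu(e)+\sigma Z_e$ that, with high probability, have $\rho\le9\theta/8$ and largest output cluster of size $s$. Every local algorithm with fewer than $m-1$ rounds errs on one of them with probability at least $1/2-o(1)$.*

*Proof.* Take disjoint groups $V_0,\dots,V_m$ of $k$ items each. In the first input, $\mu=0$ inside each group, $\mu=\theta/2+i\theta/(4m)$ between $V_{i-1}$ and $V_i$, and $\mu=2\theta$ on all other pairs. The second input differs only in having $\mu=2\theta$ between $V_0$ and $V_1$. Use the same noise in both.

With high probability, every noise term is at most $\sigma z\le\theta/8$ in absolute value. Also, the mean noise between any two consecutive groups is at most $\sigma z/k\le\theta/(16m)$ in absolute value.

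On this event the groups form first. The distances $d(V_{i-1},V_i)$ are below $\theta$ and increase with $i$, except that $d(V_0,V_1)>\theta$ in the second input. Once two groups merge, their union is at distance at least $(15\theta/8+3\theta/8)/2>\theta$ from every other cluster.

So the first input yields $V_0\cup V_1,\ V_2\cup V_3,\dots$, and the second yields $V_1\cup V_2,\ V_3\cup V_4,\dots$. The group $V_m$ is merged in exactly one of them. Only items in $V_0\cup V_1$ see different data, and they are at least $m-1$ hops from $V_m$. With fewer rounds, an item of $V_m$ gives the same answer on both inputs. □

On these inputs, every cluster is a clique of the communication graph. An iteration of MutualNN, or of PACk run on the graph of pairs within distance $\theta$, therefore takes $O(1)$ local rounds. So Theorem 2 also bounds their iteration counts. When $s^2\theta/\sigma\le n$, it matches Theorem 1 up to a factor $s^{o(1)}\log^5n$.

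## 5 FURTHER DEDUPLICATION SCENARIOS

### 5.1 Sparse Graphs

Systems often list only the close pairs and give all other pairs a default distance. The shallow items may then have no noise between them, and we obtain a weaker dependence on $s$.

**Theorem 3.** *Fix a set of listed pairs and a threshold $\theta>0$. Let the listed pairs be $\sigma$-noisy, and let the other pairs have fixed distances of at least $2\theta$. With probability at least $1-n^{-4}$, if $d_{\min}\ge-\theta$, every eager algorithm finishes within $O(\log n+(\theta/\sigma)s^2\log^{5/2}n)$ iterations. Here $s$ is again the size of the largest output cluster.*

*Proof.* Lemmas 1–4 still hold, because a block without listed pairs has distance above $\theta$, and every other block has a density.

Fix $t$ and $s$. For each item $u$, apply Lemma 3 with $\gamma(A'\times B')=1/|A'|$ when $u\in A'$, and $\gamma=0$ when neither side contains $u$. The merged blocks contribute at most $1+\ln n\le2\ell$, so the bound is $20\ell$. Sum over the items of a cluster $A$ of size at most $s$. The blocks between $A$ and all other clusters then have total cost at most $20s\ell$.

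Suppose that at least a third of the pairs in $A\times B$ are listed, and that $|B|\le s$. Lower $Z_e$ by $\varepsilon/s$ on each listed pair. This shift has norm at most $\varepsilon$ and lowers $d(A,B)$ by at least $\eta=\varepsilon\sigma/(3s)$. As in Lemma 8, equation (1) and Lemma 7 with $E=K(A\times B)$ give, for $t'=t+\eta$,

$$p(A,B)\le C\varepsilon\sqrt\ell\sum_{R\subseteq A\times B}I(R)+n^{-6}.$$

With $\varepsilon=1/(Cs\ell^{3/2})$, these probabilities sum to at most $1/2$ at each $A$. Lemma 4 applies to the subgraph formed by such pairs of clusters.

If $d_{\min}\ge-\theta$, every other pair of clusters has distance above $\frac23\cdot2\theta-\frac13\theta=\theta$ and is not an edge. Also $\rho\le2\theta$. Conclude as in Theorem 1. □

### 5.2 Integer Distances Without Noise

Edit distances and Hamming distances have many ties. Breaking them by item labels, as in [16], can force MutualNN to take $\lfloor n/2\rfloor$ iterations even for $s=2$. For example, put consecutive labels at distance 1 and all other pairs at distance 3, with $\theta=1$. Random tie-breaking avoids this on every input.

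**Corollary 1.** *Let all distances and $\theta$ be nonnegative integers. Break ties by adding independent Gaussian noise with $\sigma=n^{-5}$, and use the threshold $\theta+n^{-4}$. With probability at least $1-n^{-3}$, every eager algorithm returns an exact average-linkage clustering of the original input within $O((\theta+1)s^{5+o(1)}\log^5n)$ iterations, where $s$ is the size of the largest output cluster.*

*Proof.* With high probability every noise term is at most $\sigma z\le n^{-4}$ in absolute value. The original averages have denominators at most $n^2/4$, so distinct ones differ by at least $16n^{-4}$. The noise therefore only breaks ties, and the stopping rule is unchanged.

Every merge height is within $\sigma z$ of a fraction in $[0,\theta]$ with denominator at most $s^2$. There are at most $(\theta+1)s^4$ such fractions. Cover the neighborhood of each by $O(\sigma z/\eta_s)$ windows, and argue as in Theorem 1. □

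### 5.3 Large Homogeneous Groups

The instance in Theorem 2 uses carefully graded means. When the means are all equal, the dependence on cluster size disappears.

**Theorem 4.** *Let all distances be i.i.d. Gaussian. With probability at least $1-n^{-4}$, every eager algorithm builds the entire dendrogram ($\theta=\infty$) in $O(\log^{19/2}n)$ iterations. In particular, the dendrogram has height $O(\log^{19/2}n)$.*

We may assume that the distances are standard normal. The proof shows that cluster sizes at height $-2^{-j}$ are at most $2^j\operatorname{polylog}n$. It uses the weighted cost

$$W(A,B)=\sum_{R\subseteq A\times B}\sqrt{|R|}\,I(R).$$

**Lemma 10.** *For distinct $A,B\in P_t$:*

*(i) $\mathbb E_Q[S(A\times B)\mid K(A\times B)]\le2zW(A,B)+2n^{-7}$.*

*(ii) If $t'=t+\eta$ and $z\eta\sqrt{|A||B|}\le1/2$, then $p(A,B)\le4z\eta W(A,B)+2n^{-8}$.*

*Proof.* Let $Q^y$ be the law with all distances lowered by $y$, and let $I^y(R)$ be the corresponding cost. Fix a block $R$, and put $m=\sqrt{|R|}$ and $X=S(R)/m$.

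We use the following consequence of the Brascamp–Lieb inequality [5]. If a Gaussian vector with identity covariance is conditioned on a convex set, every linear functional of norm 1 has variance at most 1. The set $K^-(R)$ is convex, and exponential tilting only changes the mean of the Gaussian. Hence $\mathbb E\,e^{a(X-\mathbb EX)}\le e^{a^2/2}$ for all $a$, under $Q^y(\,\cdot\mid K^-(R))$. By Jensen's inequality, conditioning on a further event of probability $q$ moves the mean of $X$ by at most $\sqrt{2\ln(1/q)}$.

Let $D^y$ be the increase in the mean of $X$ caused by the cut of $R$. If $I^y\ge1/2$, then $D^y\le\sqrt{2I^y}\le2I^y$. Otherwise the cut fails with probability $q\le I^y$. Conditioning on its failure shows that $D^y\le2q\sqrt{2\ln(1/q)}$. Distinguishing whether $q\ge e^{-8\ell}$, we find in all cases

$$D^y\le2zI^y(R)+n^{-10}.\tag{5}$$

The conditional mean in (i) is the sum of $mD^0$ over the fewer than $2n^2$ blocks inside $A\times B$. This proves (i).

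Differentiating the Gaussian density gives $dI^y/dy=mD^y$. By (5) and Grönwall's inequality, $I^\eta(R)-I(R)\le4z\eta mI(R)+n^{-10}$. Write $K=K(A\times B)$. If the lowered distances satisfy $K$, then the original ones satisfy both $K$ and $d(A,B)>t+\eta$. So by (1),

$$p(A,B)\le1-\frac{Q^\eta(K)}{Q(K)}\le\sum_{R\subseteq A\times B}\big(I^\eta(R)-I(R)\big),$$

which proves (ii). □

*Proof of Theorem 4.* Put $t_j=-2^{-j}$ for $0\le j\le\ell$, and $t_{-1}=-\infty$. *Epoch $j$* is the interval $(t_{j-1},t_j]$.

*Step 1: three facts.* By Harris's inequality [11], conditioning on an increasing event cannot raise the probability of a decreasing event. Thus, given $K^-(R)$ or $K(R)$, the event $d(R)\le-z/\sqrt{|R|}$ has probability at most $n^{-11}$. With probability at least $1-n^{-7}$ the following hold.

- **(F1)** A block with $\tau(R)\le t_j$ and $\sqrt{|R|}>z2^j$ has cost at most $2n^{-11}$. This always holds.
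- **(F2)** Every merge $(A,B)$ has height above $-z/\sqrt{|A||B|}$. This follows from Lemma 2 and a union bound over all steps and current blocks.
- **(F3)** For each cluster $A'$ formed by height $t_\ell$, including singletons, the blocks with side $A'$ have total cost at most $18\ell$. To see this, apply Lemma 3 at $t_\ell$ for each item $u$ and size $k$, with $\gamma$ indicating a side of size $k$ that contains $u$. At most one such block is merged.

Costs only grow with $t$, so (F3) also holds for earlier histories. Assume these facts from now on.

*Step 2: few clusters are small.* Let $M=C_3\ell^{9/2}$ for a large constant $C_3$. We show by induction on $j$ that at most $M$ clusters of $P_{t_j}$ have size at most $2^j$. Assume this for all earlier indices.

Let $t\le t_j$, and let $U$ be a union of clusters of $P_t$. At the start of epoch $i\le j$, the set $U$ contains at most $2^{1-i}|U|+M$ clusters. At most twice as many clusters inside $U$ exist at some time in that epoch. Group the blocks of $H_t$ by the epoch containing $\tau(R)$. For every $a\in(0,\infty]$, facts (F1) and (F3) give

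$$\sum_{\substack{R\text{ has a side in }U\\ \sqrt{|R|}\le a}}\sqrt{|R|}\,I(R)\le1+\sum_{i\le j}36\ell\,(2^{1-i}|U|+M)\min\{a,z2^i\}\le C\ell^2\big(z|U|+M\min\{a,z2^j\}\big).\tag{6}$$

Now let $a\le2^j$ be a power of two, and suppose that $k$ clusters of $P_{t_j}$ have sizes in $(a/2,a]$. For two of them, put $X=S(A\times B)/\sqrt{|A||B|}$. The cut of $A\times B$ implies $X>-1$.

Under $Q$, the variable $X$ is independent of the differences $d(e)-d(A,B)$, and raising all distances equally preserves $K(A\times B)$. So the conditional density of $X$ is $\varphi$ times a nondecreasing function that vanishes below $-1$. Its mean is therefore at least $\varphi(1)/\Phi(1)>1/4$. Lemma 10(i) gives $W(A,B)\ge a/(20z)$.

Sum over the $\binom k2$ pairs, and apply (6) to the union of the $k$ clusters. This gives $k(k-1)\le Cz\ell^2(zk+M)$, so $k\le C(\ell^3+\ell^{5/4}\sqrt M)$. There are at most $\ell+1$ values of $a$. The number of small clusters is thus at most $C(\ell^4+\ell^{9/4}\sqrt M)$, which is at most $M$ when $C_3$ is large.

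*Step 3: no cluster is large.* Let $s_j$ be the largest size in $P_{t_j}$, with $s_{-1}=1$. By (F2), a merge in epoch $j$ whose sides both exceed $2^{j-1}$ creates a cluster of size at most $4z^22^j$.

Start from any cluster of $P_{t_j}$. Descend to the larger child as long as the node was created in epoch $j$ and its smaller child has size at most $2^{j-1}$. The smaller children passed are disjoint unions of small clusters of $P_{t_{j-1}}$, so they hold at most $M2^{j-1}$ items. Hence

$$s_j\le\max\{s_{j-1},4z^22^j\}+M2^{j-1}.$$

By induction, $s_j\le2M2^j$.

*Step 4: windows.* For $t\le t_j$ and $A\in P_t$, inequality (6) with $U=A$ and $a=\infty$ gives $\sum_BW(A,B)\le C\ell^72^j$. Use windows of length $2^{-j}/(C_4\ell^{15/2})$ in epoch $j$, for a large constant $C_4$. Lemma 10(ii) gives $\sum_Bp(A,B)\le1/2$. This last property depends only on $H_t$, so Lemma 4 applies to each window.

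By (F2), no merge has height at most $-z$. Epoch 0 therefore needs $O(\ell^8)$ windows, and each later epoch needs $O(\ell^{15/2})$. By Lemma 1, height $t_\ell$ is reached after $O(\ell^{19/2})$ iterations. Since $2^\ell\ge n$, Step 2 shows that at most $M$ clusters remain, and $M$ more iterations suffice.

The failure probabilities add up to less than $n^{-4}$. Finally, each iteration of MutualNN adds at most one level to the dendrogram, which gives the height bound. □

## 6 RELATED WORK

Merging mutual nearest neighbors goes back to the nearest-neighbor chain methods surveyed by Murtagh [13]. Ding and He [9] merge all such pairs at once. Wang et al. [16] add partitioning and introduce the dependency DAG whose depth we bound. Their work supplies the threshold formulation, the sparse input format and the small-cluster regime studied here.

The closest earlier analysis is by Sumengen et al. [15]. They give an input on which RAC needs $\Omega(n)$ rounds, and they show that on "stable" trees the number of rounds equals the tree height. Their logarithmic bounds for random inputs concern single-linkage. Dhulipala et al. [8] remark that no nontrivial round bound is known for RAC or for their algorithm TeraHAC.

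In the worst case, exact average-linkage is P-complete [7]. It is CC-hard on trees of diameter 4, and in NC on paths with polynomial aspect ratio [2]. Polylogarithmic depth is known for $(1+\epsilon)$-approximate average-linkage [7], and for approximate centroid and Ward's linkage in low dimension [1]. Those algorithms relax the merge rule. Our bounds keep the exact rule and make assumptions on the input.

Perturbing an adversarial input follows the smoothed analysis of Spielman and Teng [14]. Splitting the priorities into windows with sparse conflicts follows the analyses of random greedy matching and independent set by Blelloch, Fineman and Shun [3] and by Fischer and Noever [10]. There the priorities are drawn once. In average-linkage they are recomputed from numbers that have already influenced the run, which is why Sections 4.2 and 4.3 are needed. The product in Lemma 3 is the standard exponential martingale of a point process [6].

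## 7 CONCLUSION

With independent noise on all pairwise distances, the iteration count of exact average-linkage is controlled by the largest cluster size and the ratio $\rho/\sigma$, and it grows only polylogarithmically with the number of items. The dependence on both parameters is nearly optimal for local algorithms. For i.i.d. Gaussian distances, the whole dendrogram needs only polylogarithmically many iterations.

The constants in our bounds are large, and the results do not predict the iteration counts of particular datasets. The lower bound does not cover algorithms with global communication. It remains open whether $s^2$ can be reduced to $s^{1+o(1)}$ for sparse graphs, and whether similar bounds hold when noise is added to the records instead of to their distances.
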